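# RETRIED BUT NOT RESET: THE WORST-CASE PRICE OF CONDITIONING A DP-SGD STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A DP-SGD step that is re-executed after a crash may read a batch about which the observer has already learned something. The DP-ATTEST paper gives an instance where the new release, conditioned on the old one, costs over 1.2 times an unamplified Gaussian release, and suggests that a larger constant might always suffice. We show that no constant does, and we determine the correct order. At any fixed noise multiplier $\sigma$ and any Poisson rate in $(0,1)$, the order-$\alpha$ Rényi divergence of a $d$-dimensional release, conditioned on $k$ earlier releases from the same batch, is $\Theta((\alpha k+k^{3/2}\sqrt d)/\sigma^2)$ in the worst case over datasets, clipped queries and histories. The same effect reaches unconditional privacy. Redrawing the batch and the noise until the output lands in a convex set, and publishing only that output, costs $\Theta((\alpha+\sqrt d)/\sigma^2)$ in the worst case, for fixed $\sigma$ and $d\ge2$. The upper bounds follow from an inequality for Bernoulli sums of any number of vectors of norm at most one: after Gaussian smoothing, their density is midpoint log-concave up to a factor $e^{20d/\sigma^2}$. The lower bounds use rare histories or unlimited redraws, and leave DP-ATTEST's guarantee for whole runs intact.

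## 1 INTRODUCTION

The privacy analysis of DP-SGD (Abadi et al., 2016) gives every step a fresh secret batch. Recovery from a crash can break that premise. DP-ATTEST (Anonymous, 2026) derives each batch from a sealed seed, so a re-executed step releases a second noisy gradient of the same batch. Its authors charge $T\ge2$ releases on one batch at $T\rho$, where $\rho=\alpha/(2\sigma^2)$ is the Rényi cost of one unamplified Gaussian release.

They also ask what one more release costs given the outputs so far, since a Rényi filter takes that quantity as input (Feldman & Zrnic, 2021). The natural answer is at most $\rho$, and their Section B.1 refutes it with a conditional divergence of at least $30.71$ where $\rho=25$. The same history leads to different beliefs about the *other* records under two neighbouring datasets, and the next release can expose the difference. They propose that a conditional bound may survive with a larger constant.

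**The gap.** Their example leaves the worst case anywhere between $1.22\rho$ and infinity. Two lines of prior work come close without deciding it. *Concurrent composition* (Lyu, 2022; Haney et al., 2023) bounds whole transcripts and makes no promise at an individual history. *Selective release* does condition on an event, but its Rényi bounds concern Gaussians without subsampling (Fu et al., 2024; Hu et al., 2024), a scalar threshold test (Huang & Xie, 2026), or depend on the probability of the event (Papernot & Steinke, 2022).

**Our approach.** The conditional cost measures how far the density of a noisy batch sum is from log-concave. We build a dataset on which the posterior has two distant modes and one record decides between them. We then prove that no dataset is worse by more than a constant factor at fixed noise. Our contributions are:

- **The price of a retry.** At fixed $\sigma$, the release that follows $k$ others on one batch has worst-case conditional cost $\Theta((\alpha k+k^{3/2}\sqrt d)/\sigma^2)$. A constant multiple of $\rho$ fails at the first retry as $d$ grows, and in dimension one as $k$ grows (Theorem 1).
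- **The price of unseen attempts.** At fixed $\sigma$ and for $d\ge2$, a step that is redrawn until it passes a convex test has worst-case cost $\Theta((\alpha+\sqrt d)/\sigma^2)$, although every rejected attempt stays hidden (Theorem 2).
- **An inequality with no dependence on dataset size.** Gaussian-smoothed Bernoulli sums of clipped vectors are midpoint log-concave up to $e^{20d/\sigma^2}$, and this exponent has the optimal order for bounded $\sigma$ (Theorem 3).

Section 2 defines the two prices, Section 3 states the bounds, and Section 4 describes the extremal instances. Section 5 covers prior work and limitations. Appendices A and B contain the proofs.

## 2 BACKGROUND AND THREAT MODEL

**Releases.** A *query* $g$ assigns each record a vector in $\mathbb R^d$ of Euclidean norm at most one. A *batch* contains each record independently with probability $q\in(0,1)$. A *release* is the sum of $g$ over the batch, plus fresh noise $\mathcal N(0,\sigma^2I)$. Neighbouring datasets are $D$ and $D'=D\cup\{\star\}$. We call $\star$ the target and write $J_\star$ for its inclusion bit.

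**Divergences.** Fix $\alpha>1$, and let $\overline D_\alpha(P,Q)$ be the larger of the Rényi divergences $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$. Rényi divergence is additive over products, jointly quasi-convex, non-increasing under post-processing, and at least the KL divergence (van Erven & Harremoës, 2014). Logarithms are natural.

**The retry price.** Let $Y_1,\dots,Y_{k+1}$ be releases of queries $g_1,\dots,g_{k+1}$ on one batch. Let $P_y$ and $Q_y$ be the laws of $Y_{k+1}$ given $(Y_1,\dots,Y_k)=y$, under $D$ and $D'$ respectively. All densities are positive and continuous, so these laws are defined at every $y$. Put
$$R_k=\sup\overline D_\alpha(P_y,Q_y),$$
with the supremum over finite datasets, queries and histories $y$. Adaptive queries and interleaving with independent batches do not change $R_k$: a fixed history fixes the queries, and the posterior factorises over batches.

**The guard price.** A *guard* is a convex set $K\subseteq\mathbb R^d$ with nonempty interior. The guarded step releases one query internally, with a new batch and new noise each time, until the result lies in $K$. It publishes that result and hides the number of attempts. Let $G$ be the supremum of $\overline D_\alpha$ between its output laws under $D$ and $D'$, over datasets, queries and guards. This is an ordinary, unconditional Rényi privacy parameter.

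**Attacker.** The attacker knows $D$ and chooses the queries and the guard. It sees neither the batch nor the noise.

## 3 THE BOUNDS

### 3.1 TWO PRICES

**Theorem 1 (the retry price).** *Let $q\in(0,1)$, $\sigma>0$, $\alpha>1$ and $k,d\ge1$, and put*
$$\Lambda_k=\frac{k^{3/2}\sqrt d}{4608\,\sigma^2}\,e^{-16\pi^2\sigma^2/k}.$$
*Then*
$$\max\Big\{(k+1)\rho,\ \frac{\Lambda_k}2-2\Big\}\ \le\ R_k\ \le\ (2k+1)\rho+\frac{9k^{3/2}\sqrt d}{\sigma^2}.$$
*On some instance and history, a test distinguishes $P_y$ from $Q_y$ with both error probabilities below $5e^{-\Lambda_k}$. If $\sigma^2\le ck$, then $R_k=\Theta((\alpha k+k^{3/2}\sqrt d)/\sigma^2)$, with constants depending only on $c$.*

The last statement covers every fixed $\sigma$. At the parameters of DP-ATTEST's counterexample ($k=d=1$, $\alpha=2$, $\sigma=0.2$), the theorem gives $50\le R_1\le300$.

**Theorem 2 (the guard price).** *Let $q\in(0,1)$, $\sigma>0$, $\alpha>1$ and $d\ge2$, and put $\Lambda_\circ=\frac{\sqrt{d-1}}{144\sigma^2}e^{-\pi^2\sigma^2}$. Then*
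$$\max\Big\{\rho,\ \frac{\Lambda_\circ}2-2\Big\}\ \le\ G\ \le\ 2\rho+\frac{9\sqrt d}{\sigma^2}.$$
*On some instance, a test on the single published output distinguishes $D$ from $D'$ with both error probabilities below $5e^{-\Lambda_\circ}$. If $\sigma^2\le c$, then $G=\Theta((\alpha+\sqrt d)/\sigma^2)$, with constants depending only on $c$.*

Thus, at fixed $\sigma$, no pair $(\varepsilon,\delta)$ with $\delta<1$ covers a guarded step in all dimensions.

### 3.2 THE INEQUALITY BEHIND THE UPPER BOUNDS

Let $S=\sum_{i=1}^nJ_ia_i$, where $a_i\in\mathbb R^d$ and the $J_i$ are independent Bernoulli variables with arbitrary means.

**Theorem 3 (approximate log-concavity).** *Suppose that $|a_i|\le r$ for all $i$, and let $p$ be the density of $S+\mathcal N(0,\sigma^2I)$. For all $n$, all $\sigma>0$ and all $y,u\in\mathbb R^d$,*
$$p(y)\le e^{10dr^2/\sigma^2}\,p(\mathbb ES),\qquad p(y+u)\,p(y-u)\le e^{20dr^2/\sigma^2}\,p(y)^2 .$$

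The difficulty is to remove $n$. The density at the mean can be as small as $n^{-d/2}$, up to factors independent of $n$. A constant-factor loss in its logarithm would leave a term $d\log n$, and would not even show that $R_k$ is finite. We therefore identify the leading term exactly. Write $F_\lambda(u)=\mathbb E\,e^{-\lambda|S-u|^2/2}$ and $C=\operatorname{Cov}(S)$.

**Proposition 4 (the Gaussian determinant).** *Suppose that $|a_i|\le1$ for all $i$.*

*(a) For all $\lambda>0$ and all $u$, $\ F_\lambda(u)\le e^{d\lambda}\det(I+\lambda C)^{-1/2}$.*

*(b) For $0<\lambda\le1/4$, $\ F_\lambda(\mathbb ES)\ge e^{-3d\lambda}\det(I+\lambda C)^{-1/2}$.*

**Corollary 5 (small balls).** *If $|a_i|\le1$ for all $i$, then*
$$\frac{e^{-2d}}{\sqrt{\det(I+C/4)}}\le\Pr\big[|S-\mathbb ES|\le6\sqrt d\big]\le\sup_u\Pr\big[|S-u|\le6\sqrt d\big]\le\frac{e^{5d}}{\sqrt{\det(I+C/4)}}.$$

## 4 THE EXTREMAL INSTANCES

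### 4.1 CAN LEAKAGE BE POSTPONED?

The term $(k+1)\rho$ comes from masking. Many records with small contributions add one large, nearly Gaussian offset to the first $k$ releases, which hides the target's contribution. The last release measures the offset. The leakage of all $k+1$ releases then arrives in that round.

### 4.2 CAN ONE RECORD MOVE MANY OTHERS?

The larger term uses the fact that counts are integers. Take $m$ large groups of identical records, and let $X_j$ count the sampled members of group $j$. The history measures the differences between the $X_j$ at full strength and their average only weakly. It reports that the counts are equal, with an average near a half-integer.

Each count weakly prefers a common value that is an integer, and these $m$ preferences add up. The posterior splits into two modes, one on each side of the half-integer. Under the weak measurement the modes lie a distance of order $\sqrt m$ apart. A unit contribution from the target therefore changes their log-odds by order $\sqrt m$, and a final count reveals which mode was chosen.

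To state this exactly, fix $s>0$ and put
$$\beta=\tfrac16e^{-\pi^2s^2},\qquad \gamma=\sqrt{1-\beta^2},\qquad u=\mathbf 1/\sqrt m,\qquad M=I-(1-\beta)uu^{\top}.$$
For independent $X_j\sim\mathrm{Bin}(N,q)$ and standard Gaussians $Z,Z'$, let
$$Y=MX+J_\star u+sZ\in\mathbb R^m,\qquad Y'=\gamma\langle u,X\rangle+sZ'\in\mathbb R, \tag{1}$$
where $J_\star=0$ under $D$ and $J_\star\sim\mathrm{Bern}(q)$ under $D'$.

**Lemma 6 (two modes).** *Let $m\ge1$, $s>0$, $q\in(0,1)$ and $\Lambda=\frac{\sqrt m}{144s^2}e^{-\pi^2s^2}$. There are $N$, a point $y_0$ and a half-line $E$ such that*
$$\Pr\nolimits_D[Y'\in E\mid Y=y_0]<5e^{-\Lambda},\qquad \Pr\nolimits_{D'}[Y'\notin E\mid Y=y_0]<5e^{-\Lambda}.$$

A Hadamard matrix lets $k$ releases in dimension $d$ simulate $Y$ with $m\asymp kd$ and $s^2\asymp\sigma^2/k$. Then $\sqrt m/s^2$ has order $k^{3/2}\sqrt d/\sigma^2$.

## 5 DISCUSSION

**What the findings mean.** An accountant that charges each retry its worst-case conditional cost pays $\sum_{k=1}^{T-1}R_k$ for the retries among $T\ge2$ releases on a batch. At fixed $\sigma$ this has order $(\alpha T^2+T^{5/2}\sqrt d)/\sigma^2$, and it is never below DP-ATTEST's charge of $T\rho$. The proposed repair cannot improve that charge.

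Guarantees for whole runs are unaffected. Their analysis may condition on the other records' inclusion bits, as in Mironov et al. (2019), because those bits have the same prior under $D$ and $D'$. A guard removes this option, since the law of the accepted batch depends on the target.

**Relation to prior work.** Both questions come from Anonymous (2026), who identified the shift in the posterior and asked when discarded steps must be paid for. Choquette-Choo et al. (2024) control conditional inclusion probabilities outside a small failure event, whereas $R_k$ covers every history. Liu & Talwar (2019) and Papernot & Steinke (2022) study repetition until acceptance for general mechanisms. Our upper bound uses convexity to avoid any dependence on the acceptance probability. Truncating a Gaussian without subsampling to an interval or a box adds no Rényi cost (Fu et al., 2024; Hu et al., 2024). For a threshold test, Huang & Xie (2026) account for selection by raising the target's sampling rate. Theorem 2 shows that for general convex tests even a rate of one is insufficient.

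The first bound of Theorem 3 parallels the inequality $\max p\le e^dp(\text{mean})$ for log-concave densities (Fradelizi, 1997). General criteria for log-concavity after smoothing need noise comparable to the radius of the support (Bardet et al., 2018), or a Lipschitz perturbation of a strongly log-concave law (Brigati & Pedrotti, 2024). Our posterior is an Ising model. Covariance bounds under arbitrary external fields are known for a negative rank-one interaction (Mikulincer & Sohn, 2025) and for a model designed for vector balancing (Guo et al., 2026).

Proposition 4 is closest to three results. Barvinok & Hartigan (2010) obtain sharper Gaussian approximations under regularity conditions. Eldan (2020) bounds mean-field errors by a multiple of a log-determinant. Zhilova (2026) bounds the density of a Rademacher sum under smoothing adapted to its vectors. For random signs, Beck (1983) proved a small-ball lower bound $c_dn^{-d/2}$ at radius $\sqrt d$. Corollary 5 uses a radius larger by a constant factor and is tight on every instance up to $e^{O(d)}$.

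The proofs borrow several devices: the characteristic-function bound used by Halász (1977), Mermin's (1967) integration by parts, a rounding scheme modelled on the Gram–Schmidt walk (Bansal et al., 2018), and duplicated variables (Ginibre, 1970). The factor $e^{-2\pi^2s^2}$ is familiar from lattice smoothing (Micciancio & Regev, 2007).

**Unexpected results.** The conditional cost can far exceed $(k+1)\rho$, which bounds the cost of all $k+1$ releases together even when the batch is public. The history also need not look suspicious. Step 3 of Section B.2 gives histories whose likelihood ratio tends to one, after which a single release reveals $J_\star$ with error exponentially small in $\Lambda$.

**Threats to validity.** *Construct:* we use ideal sampling and noise, and arbitrary clipped queries. *External:* the instances use large datasets and rare histories, and the guard may need a very large number of attempts. The constants are not optimised, and at $\sigma=1$ the bound $\Lambda_\circ/2-2$ becomes positive only near $d=10^{14}$. These examples limit what can be proved; they are not practical attacks. *Conclusion:* tightness is claimed only for $\sigma^2=O(k)$ in Theorem 1 and $\sigma=O(1)$ in Theorem 2. For larger noise our bounds do not match in general.

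## 6 CONCLUSION

At fixed noise, the worst-case conditional cost of re-executing a DP-SGD step is bounded independently of the dataset size, and it grows as $k^{3/2}\sqrt d$. This settles the constant-factor repair proposed for DP-ATTEST in the negative and supplies the correct replacement. The same construction shows that attempts nobody observes can still raise a step's privacy cost to order $\sqrt d$.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked, and no claim depends on an experiment.

## A PROOFS OF THE DENSITY BOUNDS

### A.1 Proof of Proposition 4

*Step 0: notation, and a coordinate of small leverage.* Replace each $a_i$ by $\sqrt\lambda\,a_i$. Then $|a_i|^2\le\lambda$, and the quantity to bound is $\mathbb E\,e^{-|AJ-u|^2/2}$, where $A$ has columns $a_i$. For $v\in[0,\infty)^n$ put
$$\Sigma_v=I+\sum_iv_ia_ia_i^\top,\qquad \ell_j=a_j^\top\Sigma_v^{-1}a_j,\qquad V=\sum_iv_i,\qquad \phi(t)=\min\{\lambda,d/t\}.$$
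When $v_i=\operatorname{Var}J_i$, the matrix $\Sigma_v$ is the matrix $I+\lambda C$ of the statement. We have $\ell_j\le\lambda$ and $\sum_jv_j\ell_j=\operatorname{tr}(I-\Sigma_v^{-1})\le d$. Hence
$$\text{if }v\ne0,\text{ some }j\text{ has }v_j>0\text{ and }\ell_j\le\phi(V). \tag{2}$$
Splitting the integrals at $t=d/\lambda$ gives
$$\tfrac12\int_0^\infty\phi^2=d\lambda,\qquad \sqrt\lambda\int_0^\infty\phi^{3/2}=3d\lambda. \tag{3}$$

*Step 1: part (a), passage to Fourier space.* Let $v_i^0=\operatorname{Var}J_i$. Then
$$|\mathbb Ee^{\mathrm itJ_i}|^2=1-2v_i^0(1-\cos t)\le e^{-2v_i^0(1-\cos t)}.$$
Define
$$U_v(\omega)=\tfrac12|\omega|^2+\sum_iv_i(1-\cos\langle a_i,\omega\rangle),\qquad \mathcal Z(v)=(2\pi)^{-d/2}\int e^{-U_v}.$$
The function $e^{-|\cdot|^2/2}$ is the characteristic function of a standard Gaussian. Therefore $\mathbb E\,e^{-|AJ-u|^2/2}\le\mathcal Z(v^0)$ for every $u$. It remains to show that
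$$\mathcal E(v)=\log\mathcal Z(v)+\tfrac12\log\det\Sigma_v$$
is at most $d\lambda$ at $v^0$.

*Step 2: part (a), a differential inequality.* In this step expectations are under the density proportional to $e^{-U_v}$. With $c_j=\mathbb E\cos\langle a_j,\omega\rangle$,
$$\partial\mathcal E/\partial v_j=c_j-1+\ell_j/2.$$
Let $z=\Sigma_v^{-1}a_j$. Since $\nabla^2U_v\preceq\Sigma_v$, integration by parts gives
$$\mathbb E(\partial_zU_v)^2=\mathbb E\,\partial_z^2U_v\le\ell_j,\qquad \ell_jc_j=\mathbb E\big[\sin\langle a_j,\omega\rangle\,\partial_zU_v\big].$$
By Cauchy–Schwarz and $\mathbb E\sin^2\langle a_j,\omega\rangle\le1-c_j^2$, we get $\ell_j^2c_j^2\le\ell_j(1-c_j^2)$. Thus
$$c_j\le(1+\ell_j)^{-1/2}\le1-\ell_j/2+3\ell_j^2/8,$$
which also holds trivially when $\ell_j=0$. So $\partial\mathcal E/\partial v_j\le3\ell_j^2/8$.

Maximise $\mathcal E(v)-\frac12\int_0^V\phi^2$ over the box $0\le v\le v^0$. At a nonzero point, the coordinate supplied by (2) has partial derivative at most $-\phi(V)^2/8<0$, and it can be decreased. The maximum is therefore at $v=0$, where the value is zero. By (3), $\mathcal E(v^0)\le d\lambda$. This proves (a).

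*Step 3: part (b), reduction to rounding.* Let $\mathsf h$ be the binary entropy function and $\mathsf H$ Shannon entropy. For a law $\mu$ on $\{0,1\}^n$ with mean $x$, put
$$\operatorname{cost}(\mu)=\sum_i\mathsf h(x_i)-\mathsf H(\mu)+\tfrac12\mathbb E_\mu|A(J-x)|^2.$$
The first two terms together are the KL divergence of $\mu$ from the product law with mean $x$. Under that product law, Jensen's inequality gives $\log\mathbb E\,e^{-|A(J-x)|^2/2}\ge-\operatorname{cost}(\mu)$.

Let $v_i=x_i(1-x_i)$ and $\psi(V)=\sqrt\lambda\int_0^V\phi^{3/2}$. The function $\psi$ is increasing, concave and at most $3d\lambda$. It suffices to construct, for every $x\in[0,1]^n$, a law $\mu_x$ with mean $x$ and
$$\operatorname{cost}(\mu_x)\le\Phi(x):=\tfrac12\log\det\Sigma_v+\psi(V). \tag{4}$$
We use induction on the number of fractional coordinates of $x$. If there are none, the point mass at $x$ has cost zero.

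*Step 4: part (b), one rounding move.* Choose $j$ by (2), and put
$$\Sigma^-=\Sigma_v-v_ja_ja_j^\top,\qquad z=(\Sigma^-)^{-1}a_j,\qquad \kappa=\langle a_j,z\rangle,\qquad \eta=\sqrt{\lambda\kappa}.$$
Then
$$\kappa=|z|^2+\sum_{i\ne j}v_i\langle a_i,z\rangle^2,\qquad \kappa\le\eta\le\lambda\le\tfrac14,\qquad |\langle a_i,z\rangle|\le\eta. \tag{5}$$
The Sherman–Morrison formula gives $\kappa=(1+v_j\kappa)\ell_j\le\frac{17}{16}\phi(V)$.

Draw $J_j\sim\mathrm{Bern}(x_j)$, let $\zeta=J_j-x_j$, and set
$$x'_j=J_j,\qquad x'_i=x_i-\zeta v_i\langle a_i,z\rangle\quad(i\ne j).$$
For $i\neq j$ we have $|x_i'-x_i|\le\eta v_i$. So $x'$ lies in the cube and has fewer fractional coordinates than $x$. Also $\mathbb Ex'=x$ and
$$A(x'-x)=\zeta\big(a_j-(\Sigma^--I)z\big)=\zeta z.$$

Let $\mu_x$ be the law obtained by then drawing $J$ from $\mu_{x'}$. It has mean $x$, and the chain rule gives $\mathsf H(\mu_x)=\mathsf h(x_j)+\mathbb E\,\mathsf H(\mu_{x'})$. Since $\mathbb E[J\mid x']=x'$,
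$$\operatorname{cost}(\mu_x)-\mathbb E\operatorname{cost}(\mu_{x'})=\sum_{i\ne j}\big(\mathsf h(x_i)-\mathbb E\,\mathsf h(x'_i)\big)+\tfrac12v_j|z|^2.$$
For $t$ between $x_i$ and $x'_i$ we have $t(1-t)\ge(1-\eta)v_i$, and $\mathsf h''(t)=-1/(t(1-t))$. By Taylor's theorem the $i$-th summand is at most $v_jv_i\langle a_i,z\rangle^2/(2(1-\eta))$. With (5),
$$\operatorname{cost}(\mu_x)-\mathbb E\operatorname{cost}(\mu_{x'})\le\frac{v_j\kappa}{2(1-\eta)}. \tag{6}$$

*Step 5: part (b), the potential pays for the move.* The new variances satisfy $v'_j=0$ and $\mathbb Ev'_i\le v_i$. Both $\log\det$ and $\psi$ are increasing and concave, and $\det\Sigma_v=(1+v_j\kappa)\det\Sigma^-$. Hence
$$\Phi(x)-\mathbb E\,\Phi(x')\ge\tfrac12\log(1+v_j\kappa)+v_j\psi'(V). \tag{7}$$
Using $\log(1+t)\ge t-t^2/2$, $v_j\le1/4$ and (5),
$$\frac{v_j\kappa}{2(1-\eta)}-\tfrac12\log(1+v_j\kappa)\le\frac{v_j\kappa}2\Big(\frac{4\eta}3+\frac\eta8\Big)=\frac{35}{48}v_j\sqrt\lambda\,\kappa^{3/2}\le v_j\psi'(V),$$
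because $\frac{35}{48}(\frac{17}{16})^{3/2}<1$. So the right side of (6) is at most that of (7). The induction hypothesis now gives (4). □

### A.2 Proofs of Theorem 3 and Corollary 5

Rescale so that $r=1$. Then $p$ is proportional to $F_\lambda$ with $\lambda=1/\sigma^2$.

*Step 1: the maximum against the mean.* We claim that for all $\lambda>0$ and all $u$,
$$F_\lambda(u)\le e^{10d\lambda}F_\lambda(\mathbb ES). \tag{8}$$
For $\lambda\le1/4$, Proposition 4 gives the smaller factor $e^{4d\lambda}$. Since $\det(I+C/4)\le2^d\det(I+C/8)$, it also gives
$$F_{1/8}(\mathbb ES)\le2^{d/2}e^{7d/8}F_{1/4}(\mathbb ES)\le e^{5d/4}F_{1/4}(\mathbb ES). \tag{9}$$
The function $\lambda\mapsto\log F_\lambda(\mathbb ES)$ is convex. By (9), its slope to the right of $1/4$ is at least $-10d$. So for $\lambda>1/4$,
$$F_\lambda(u)\le F_{1/4}(u)\le e^dF_{1/4}(\mathbb ES)\le e^{d+10d(\lambda-1/4)}F_\lambda(\mathbb ES).$$
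This proves (8), and with it the first inequality of the theorem.

*Step 2: duplication.* Let $S'=\sum J'_ia_i$ be an independent copy of $S$. The parallelogram law gives
$$F_\lambda(y+u)F_\lambda(y-u)=\mathbb E\Big[e^{-\lambda|y-(S+S')/2|^2}\,e^{-\lambda|u-(S-S')/2|^2}\Big].$$
Condition on $J+J'$, which fixes the first factor. On $\mathcal U=\{i:J_i+J_i'=1\}$ the bits $J_i$ are then independent and fair, and $(S-S')/2=\sum_{i\in\mathcal U}(J_i-\frac12)a_i$. Apply (8) to this sum, with $2\lambda$ in place of $\lambda$. The conditional expectation of the second factor is at most $e^{20d\lambda}$ times its value at $u=0$. Averaging over $J+J'$ proves the second inequality. □

*Proof of Corollary 5.* Let $W=S-\mathbb ES$. By (9),
$$\mathbb E\big[e^{-|W|^2/8};\,|W|>6\sqrt d\big]\le e^{-9d/4}F_{1/8}(\mathbb ES)\le e^{-d}F_{1/4}(\mathbb ES).$$
Hence $\Pr[|W|\le6\sqrt d]\ge\frac12F_{1/4}(\mathbb ES)$, and Proposition 4(b) gives the lower bound. For the upper bound, use $\Pr[|S-u|\le6\sqrt d]\le e^{9d/2}F_{1/4}(u)$ and Proposition 4(a). □

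## B PROOFS OF THE PRIVACY BOUNDS

### B.1 The upper bounds

**Lemma 7.** *Let $\mu_\tau\propto e^{\tau T}\mu_0$, $\tau\in\mathbb R$, be probability measures, and let $f(\tau)=\log\int e^{\tau T}d\mu_0$ be finite. Suppose that, for some $L>0$ and $\Delta\ge0$,*
$$f(\tau+h)+f(\tau-h)-2f(\tau)\le L^2h^2+\Delta\quad\text{for all }\tau,h.$$
*Then $\overline D_\alpha(\mu_0,\mu_1)\le\alpha L^2+2L\sqrt\Delta$.*

*Proof.* The function $f$ is convex. So for $h\ge\alpha$,
$$D_\alpha(\mu_1\|\mu_0)=\frac{f(\alpha)-f(1)}{\alpha-1}-\big(f(1)-f(0)\big)\le\frac{f(1+h)-f(1)}h-\frac{f(1)-f(1-h)}h\le L^2h+\frac\Delta h.$$
Take $h=\alpha+\sqrt\Delta/L$. Replacing $\tau$ by $1-\tau$ gives the other direction. □

**Retries.** Stack the first $k$ query values of each record of $D$ into a column of $A$, and those of the target into $b$. These vectors lie in $\mathbb R^{kd}$ and have norm at most $\sqrt k$. Let $J$ be the inclusion vector of $D$, and let $p$ be the density of $AJ+\sigma Z$.

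Let $\mu_\tau$ be the law of $J$ given $AJ+\tau b+\sigma Z=y$. This is an exponential family with $T=\langle b,y-AJ\rangle/\sigma^2$ and
$$f(\tau)=\log\frac{p(y-\tau b)}{p(y)}+\frac{\tau^2|b|^2}{2\sigma^2}.$$
By Theorem 3, Lemma 7 applies with $L^2=k/\sigma^2$ and $\Delta=20k^2d/\sigma^2$. Thus
$$\overline D_\alpha(\mu_0,\mu_1)\le2k\rho+9k^{3/2}\sqrt d/\sigma^2.$$

Given the history and $J_\star=\iota$, the next release is a fixed function of two independent variables: $J\sim\mu_\iota$, and $\iota g_{k+1}(\star)$ plus fresh noise. The second adds at most $\rho$ to the divergence between the cases $\iota=0$ and $\iota=1$. The law $P_y$ is the case $\iota=0$, and $Q_y$ is a mixture of the two cases. Quasi-convexity gives the upper bound of Theorem 1.

**Guards.** Now let $A$, $b$ and $p$ refer to the single query. Let $\mu_\tau$ be the joint law of $J$ and $Y=AJ+\tau b+\sigma Z$, conditioned on $Y\in K$. This is an exponential family with $T=\langle b,Y-AJ\rangle/\sigma^2$ and
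$$f(\tau)=\log\frac{a(\tau)}{a(0)}+\frac{\tau^2|b|^2}{2\sigma^2},\qquad a(\tau)=\int_Kp(y-\tau b)\,dy.$$

The Prékopa–Leindler inequality (Prékopa, 1973) concerns nonnegative measurable functions with $\varphi_+(y)\varphi_-(y')\le\varphi_0(\frac{y+y'}2)^2$ for all $y,y'$. It states that $\int\varphi_+\int\varphi_-\le(\int\varphi_0)^2$. With $\Delta=20d/\sigma^2$, take
$$\varphi_\pm(y)=1_K(y)\,p(y-(\tau\pm h)b),\qquad \varphi_0(y)=e^{\Delta/2}1_K(y)\,p(y-\tau b).$$
The hypothesis holds by Theorem 3 and the convexity of $K$. So $a(\tau+h)a(\tau-h)\le e^\Delta a(\tau)^2$, and Lemma 7 applies with $L=1/\sigma$.

The published output is the $Y$-marginal of $\mu_0$ under $D$, and of a mixture of $\mu_0$ and $\mu_1$ under $D'$. Hence $G\le2\rho+9\sqrt d/\sigma^2$. □

### B.2 Proof of Lemma 6

*Step 1: the periodic Gaussian.* Let $\vartheta(t)=\sum_{i\in\mathbb Z}e^{-(t-i)^2/(2s^2)}$ and $\theta=e^{-2\pi^2s^2}$. The function $\vartheta$ is even and has period one. Poisson summation and Jacobi's triple product give
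$$\vartheta(t)\propto\sum_{j\in\mathbb Z}\theta^{j^2}e^{2\pi\mathrm ijt}=\prod_{j\ge1}(1-\theta^{2j})\big(1+2\theta^{2j-1}\cos2\pi t+\theta^{4j-2}\big).$$
For $0\le w\le1/6$ we have $\cos2\pi w\ge1/2$. For $0<r<1$,
$$\frac{1+r+r^2}{1-r+r^2}\ge e^{2r/(1+r^2)}\ge e^r.$$
Applying this to each factor with $r=\theta^{2j-1}$,
$$\log\frac{\vartheta(w)}{\vartheta(\frac12+w)}\ge\frac\theta{1-\theta^2}\ge\frac{\theta}{4\pi^2s^2}\qquad(0\le w\le\tfrac16). \tag{10}$$

Define the even probability density
$$\nu(w)\propto\vartheta(\tfrac12+w)^m\exp\Big(-\frac{\beta^2mw^2}{2\gamma^2s^2}\Big).$$
Since $\beta^2/\gamma^2\le\theta/35$, inequality (10) gives
$$\log\frac{\nu(\frac12-w)}{\nu(w)}\ge\frac{m\theta}{4\pi^2s^2}-\frac{m\theta}{280s^2}\ge0\qquad(0\le w\le\tfrac16).$$
So $[1/3,1/2]$ has at least as much mass as $[0,1/6]$. The half-line $w\ge0$ has mass $1/2$, and therefore
$$\nu([1/6,\infty))\ge1/4. \tag{11}$$

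*Step 2: the joint density.* Let $n_0$ be a mode of $\mathrm{Bin}(N,q)$. The map $\mathcal Vx=(Mx,\gamma\langle u,x\rangle)$ is a linear isometry from $\mathbb R^m$ into $\mathbb R^{m+1}$. Its range has unit normal $(\gamma u,-\beta)$. Consider the points
$$(Y,Y')=\mathcal V\big((n_0+\tfrac12)\mathbf 1\big)+(yu,z),\qquad y,z\in\mathbb R,$$
and put $w=(\beta y+\gamma z)/\sqrt m$. Such a point projects onto the range at $\mathcal V((n_0+\frac12+w)\mathbf 1)$. Its normal coordinate is $\gamma y-\beta z=(y-\beta\sqrt m\,w)/\gamma$. When $J_\star=0$, the density of (1) at this point is therefore proportional to
$$\Big(\sum_ir_i\,e^{-(\frac12+w-i)^2/(2s^2)}\Big)^m\exp\Big(-\frac{(y-\beta\sqrt m\,w)^2}{2\gamma^2s^2}\Big),\qquad r_i=\frac{\Pr[X_1=n_0+i]}{\Pr[X_1=n_0]}.$$
Each $r_i$ is at most one and tends to one as $N\to\infty$. So this expression converges to, and is dominated by,
$$\Gamma(y,z)=\vartheta(\tfrac12+w)^m\exp\Big(-\frac{(y-\beta\sqrt m\,w)^2}{2\gamma^2s^2}\Big).$$
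Integrals over $z$ converge by dominated convergence.

*Step 3: the test recovers $J_\star$.* Condition on $y=1/2$, and let $E=\{z<0\}$. In the limit, $z$ has unnormalised density $\Gamma(\frac12,z)$ if $J_\star=0$, and $\Gamma(-\frac12,z)=\Gamma(\frac12,-z)$ if $J_\star=1$. The two have equal mass, so the posterior of $J_\star$ tends to its prior.

If $J_\star=0$, the limiting density of $w$ is proportional to $e^{tw/2}\nu(w)$, where $t=\beta\sqrt m/(\gamma^2s^2)\ge24\Lambda$. On $E$ we have $w<\beta/(2\sqrt m)\le1/12$. By (11), the limiting probability of $E$ is at most
$$\frac{e^{t/24}}{\frac14e^{t/12}}\le4e^{-\Lambda}.$$
If $J_\star=1$, the same bound holds for the complement of $E$, by reflection. This argument is valid for every sampling rate of the groups.

*Step 4: forcing the target into the batch.* Add $Tu$ to the observed value of $Y$. Up to a constant, this multiplies the likelihood of $(X,J_\star)$ by
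$$\exp\Big(\frac T{s^2}\Big(\frac\beta{\sqrt m}\sum_jX_j+J_\star\Big)\Big).$$
The resulting posterior equals the posterior at the original observation with two changed rates: some $q'\in(0,1)$ for the groups, and $q''$ for the target under $D'$. Neither depends on $N$, and $q''\to1$ as $T\to\infty$.

Fix $T$ with $1-q''\le\frac12e^{-\Lambda}$, and apply Steps 2 and 3 at rate $q'$. The limiting errors are at most $4e^{-\Lambda}$ under $D$ and $4.5e^{-\Lambda}$ under $D'$. A sufficiently large $N$ completes the proof. □

**The exponent in Theorem 3.** Take $d$ independent binomial coordinates and $s=\sigma$. Compare the densities at $n_0\mathbf 1$, $(n_0+1)\mathbf 1$ and their midpoint. As $N\to\infty$, the midpoint ratio tends to $(\vartheta(0)/\vartheta(\frac12))^{2d}$, which is at least $\exp(d\theta/(2\pi^2\sigma^2))$ by (10). So the order $d/\sigma^2$ is optimal for bounded $\sigma$.

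### B.3 The lower bounds

**From tests to divergences.** Suppose that $P(E)$ and $Q(E^c)$ are below $5e^{-\Lambda}$. If $\Lambda\ge4$, then $Q(E)\ge1/2$, and
$$D_\alpha(Q\|P)\ge\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2\ge\frac\Lambda2-2.$$
If $\Lambda<4$, the bound $\Lambda/2-2$ is trivial.

**Retries: the term $\Lambda_k$.** Let $h=4^i$ satisfy $k/4<h\le k$, and put $m=hd$ and $s=2\sigma/\sqrt h$. The matrix $H=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes i}$ is orthogonal, has entries $\pm h^{-1/2}$ and fixes $\mathbf 1$. Let $O=H\otimes I_d$, and view $\mathbb R^m$ as $h$ blocks of length $d$. Every block of $Oe_j$, and every block of $Ou=u$, has norm $h^{-1/2}$.

Let $D$ consist of $m$ groups of $N$ records. The queries are as follows.

- In the first $h$ queries, a record of group $j$ contributes the blocks of $\frac{\sqrt h}2OMe_j$, and the target contributes the blocks of $\frac{\sqrt h}2u$. Since $Me_j=e_j-(1-\beta)m^{-1/2}u$, every block has norm at most one.
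- The next $k-h$ queries are zero.
- In the last query, each record of $D$ contributes $\frac{\gamma}{2\sqrt d}e_1$, and the target contributes zero.

Apply $\frac2{\sqrt h}O^\top$ to the first $h$ outputs, and multiply the first coordinate of the last output by $\frac2{\sqrt h}$. The result is exactly (1), and all other coordinates are independent noise. Lemma 6 gives the test, with
$$\Lambda=\frac{h^{3/2}\sqrt d}{576\sigma^2}e^{-4\pi^2\sigma^2/h}\ge\Lambda_k.$$
The inequalities of Lemma 6 are strict, so they persist on an open set of histories.

**Retries: the term $(k+1)\rho$.** One coordinate suffices. Let $D$ have $N$ records, fix $\tau>0$, and put $\eta=\tau/\sqrt{Nq(1-q)}$. Each record of $D$ contributes $\eta$ to the first $k$ queries and $-k\eta$ to the last. The target contributes $1$ to every query. For large $N$ these values respect the clipping bound. After subtracting deterministic offsets,
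$$Y_i=W+J_\star+\sigma Z_i\quad(i\le k),\qquad Y_{k+1}=-kW+J_\star+\sigma Z_{k+1},$$
where $W$ converges in law to $\mathcal N(0,\tau^2)$ as $N\to\infty$.

Gaussian kernels are bounded and continuous, so the conditional densities converge pointwise. By Fatou's lemma, $R_k$ is at least the divergence in the limiting model.

In that model put $\xi=\tau^2/(\tau^2+\sigma^2/k)$. Given $Y_1=\dots=Y_k=y$ and $J_\star=\iota$, we have $W\sim\mathcal N(\xi(y-\iota),\xi\sigma^2/k)$. Hence
$$Y_{k+1}\sim\mathcal N\big(-k\xi y+(1+k\xi)\iota,\ (1+k\xi)\sigma^2\big).$$
The divergence between $\iota=1$ and $\iota=0$ is $(1+k\xi)\rho$. Under $D'$, the posterior probability of $J_\star=1$ tends to one as $y\to\infty$. Recentre by $k\xi y$ and apply Fatou's lemma again to get $R_k\ge(1+k\xi)\rho$. Letting $\tau\to\infty$ gives $R_k\ge(k+1)\rho$.

**Guards: the term $\Lambda_\circ$.** Put $m=d-1$ and $s=\sigma$. Give the records of group $j$ the unit vector $\mathcal Ve_j$, and give the target $(u,0)$. One release is then the pair $(Y,Y')$ of (1). Take the guard $K=\{(Y,Y'):|Y-y_0|\le\eta\}$. As $\eta\to0$, continuity makes the two error probabilities converge to those of Lemma 6. So a sufficiently small $\eta$ gives the test.

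**Guards: the term $\rho$.** Let $D$ be empty, give the target the vector $\eta e_1+\sqrt{1-\eta^2}\,e_2$, and let $K=\{y:y_1\ge T\}$. Under $D'$, the probability that the accepted batch contains the target tends to one as $T\to\infty$. The second coordinate and Fatou's lemma give $G\ge(1-\eta^2)\rho$. Let $\eta\to0$.

**The orders of growth.** If $\sigma^2\le ck$, then $R_k\ge\alpha k/(2\sigma^2)\ge1/(2c)$. Hence $\Lambda_k\le2R_k+4\le(2+8c)R_k$. Also $\Lambda_k\ge e^{-16\pi^2c}k^{3/2}\sqrt d/(4608\sigma^2)$. So $R_k$ is at least a constant multiple, depending only on $c$, of each term in its upper bound. The same argument applies to $G$. This completes the proofs of Theorems 1 and 2. □
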